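\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,natbib,url}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\EQ}{\E_{\bbQ}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TT}{\mathrm{T}_{2}}
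\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title[Concentration of Langevin trajectories]{On concentration of Langevin trajectories without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when isoperimetry of a target distribution passes to the joint distribution of the iterates of the unadjusted Langevin algorithm (ULA).
For a log-concave target with log-Sobolev constant $C_{\pi}$ and a small step size $\eta$, we prove that a run of any length started near the mode satisfies Talagrand's transport inequality with constant $O(C_{\pi}^{2}\log^{2}(ed)/\eta)$.
Consequently, the stationary Langevin diffusion of a log-concave target satisfies this inequality uniformly in the time horizon if and only if the target satisfies a log-Sobolev inequality.
The bound for ULA is sharp in three respects: the logarithm is necessary, the conclusion cannot be strengthened to a log-Sobolev inequality, and without convexity even the Poincar\'e constant of the run can grow exponentially with its length.
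The proof does not use global contraction of the chain, which can fail under our assumptions.
We apply the result to covariance estimation.
\end{abstract}

\maketitle

\section{Introduction}
The unadjusted Langevin algorithm (ULA) approximates a Gibbs distribution $\pi(\diff x)\propto e^{-f(x)}\diff x$ on $\R^{d}$ by the Markov chain
\begin{equation}\label{eq:ula}
X_{i}=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}Z_{i},\qquad X_{0}=x_{0},
\end{equation}
where $\eta>0$ and the $Z_{i}$ are independent standard Gaussian vectors.
This is the Euler scheme for the Langevin diffusion
\begin{equation}\label{eq:sde}
\diff Y_{t}=-\nabla f(Y_{t})\diff t+\sqrt{2}\diff B_{t}.
\end{equation}
The law of a single iterate is understood under weak assumptions: for smooth $f$, a log-Sobolev inequality for $\pi$ is enough to bring it close to $\pi$ \citep{vw}.
In practice one discards $m$ iterates and computes a statistic from the next $n$.
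Its fluctuations are governed by the joint distribution of $(X_{m+1},\ldots,X_{m+n})$ on $\R^{dn}$, which we denote by $P_{m,n}$.

\subsection{Problem setting}
\citet{nakakita} showed that if $\alpha I_{d}\preceq\nabla^{2}f\preceq\beta I_{d}$ with $\alpha>0$ and $\eta<1/\beta$, then $P_{m,n}$ satisfies a log-Sobolev inequality with constant $2/(\alpha^{2}\eta)$ for every $n$.
Every Lipschitz statistic of the run is then subgaussian, and guarantees for the sample covariance matrix follow.
That paper proposes isoperimetry of joint distributions as a general route to concentration under dependence, and credits \citet{kz} with the same suggestion.

The proof uses that each step of \eqref{eq:ula} contracts distances by the factor $1-\alpha\eta$.
This is lost as soon as $f$ is flat somewhere, however good the isoperimetry of $\pi$ is.
The scope of the approach therefore depends on the following.
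\begin{question}
Does isoperimetry of the target pass to the joint distribution of the iterates, with a constant that does not grow with the length of the run?
\end{question}

\subsection{Main contributions}
We show that the answer is yes for convex potentials, in the form of a transport inequality, and no in general.
\begin{itemize}
\item \textbf{Concentration of the whole run.}
If $f$ is convex and smooth, $\pi$ has log-Sobolev constant $C_{\pi}$, and $\eta$ is small, then $P_{m,n}$ satisfies Talagrand's inequality for all $m$ and $n$ (Theorem~\ref{thm:main}).
From a start near the mode, the constant is $O(C_{\pi}^{2}\log^{2}(ed)/\eta)$.
Thus $1/\alpha$ is replaced by $C_{\pi}$ up to a logarithm, and the smoothness constant does not enter.
\item \textbf{A characterization.}
For the stationary diffusion of a log-concave target, the best Talagrand constant valid for all horizons is the square of the optimal log-Sobolev constant of $\pi$, up to a factor $O(\log^{2}(ed))$ (Theorem~\ref{thm:diffusion}).
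\item \textbf{Sharpness.}
Without convexity, the Poincar\'e constant of $P_{0,n}$ can be exponential in $\eta n$, already for $d=1$ and bounded $\beta$ and $C_{\pi}$.
With convexity, its log-Sobolev constant can grow linearly in $n$.
The logarithm in Theorem~\ref{thm:main} is also necessary (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Literature review}
\subsubsection*{Functional inequalities for trajectories}
Transport inequalities for contracting Markov chains go back to \citet{marton}.
The closest earlier work is \citet{dgw}, which proves Talagrand's inequality uniformly in the horizon for chains that contract in the $2$-Wasserstein distance and for uniformly dissipative diffusions.
\citet{bb} treat log-Sobolev inequalities under conditions of a similar type.
Under our assumptions there may be no power of the kernel that is a strict Wasserstein contraction (Section~\ref{sec:remarks}).
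We know of no earlier horizon-free Talagrand inequality under these assumptions, even with an arbitrary dependence on $d$.

\subsubsection*{Marginal laws without strong convexity}
\citet{mrw} prove time-uniform log-Sobolev inequalities for the law at a single time.
The preprint \citet{uniform} does so without global dissipativity, and shows that for semiconvex potentials such an inequality for all transition laws is equivalent to exponential $W_{\infty}$ contraction.
These statements do not concern the joint distribution.

\subsubsection*{Additive functionals}
Sums $\sum_{i}g(X_{i})$ can be handled without contraction.
See \citet{glwy} for scalar sums, \citet{nsw} and \citet{vws} for matrix sums, and \citet{kz} for covariance estimation under a spectral gap.
These methods rely on the additive form and do not cover general Lipschitz statistics of the run.

\subsection{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the Euclidean, operator and Hilbert--Schmidt norms, and $W_{2}$ for the $2$-Wasserstein distance.
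For a probability measure $Q=e^{F}P$, let $\KL(Q\|P)=\int F\diff Q$ and $\FI(Q\|P)=\int|\nabla F|^{2}\diff Q$.
The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{Paper organization}
Section~\ref{sec:main} states the results on joint distributions, and Section~\ref{sec:appl} applies them to covariance estimation.
All proofs are in Appendix~\ref{app}.

\section{A transport inequality for the joint distribution of the iterates}\label{sec:main}

\subsection{Setup}
\begin{definition}
A probability measure $P$ satisfies the log-Sobolev inequality LSI($K$), the Poincar\'e inequality PI($K$), or Talagrand's inequality $\TT(K)$ if, respectively,
\[
\Ent_{P}(g^{2})\le2K\int|\nabla g|^{2}\diff P,\quad
\Var_{P}(g)\le K\int|\nabla g|^{2}\diff P,\quad
W_{2}^{2}(Q,P)\le2K\,\KL(Q\|P)
\]
for all Lipschitz $g$ and all probability measures $Q$.
\end{definition}
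LSI($K$) implies $\TT(K)$, which implies PI($K$) \citep{ov}.
Moreover, $\TT(K)$ gives
\begin{equation}\label{eq:gauss}
P\Big(\Big|g-\int g\diff P\Big|\ge t\Big)\le2e^{-t^{2}/(2K)}\quad\text{for all $1$-Lipschitz $g$}
\end{equation}
\citep{bg}.

\begin{assumption}\label{asmp}
The potential $f\in\mathcal{C}^{2}(\R^{d};\R)$ satisfies $0\preceq\nabla^{2}f\preceq\beta I_{d}$, and $\pi$ satisfies LSI($C_{\pi}$).
\end{assumption}
We write $x^{\ast}$ for a minimizer of $f$.
The strongly convex setting is the special case $C_{\pi}=1/\alpha$.

\subsection{Transport bound}
\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property.
Under Assumption~\ref{asmp}, let
\begin{equation}\label{eq:step}
0<\eta\le\frac{c}{\beta^{2}C_{\pi}\,d\log(ed)}.
\end{equation}
Then, for all $x_{0}\in\R^{d}$, $m\ge0$ and $n\ge1$, the distribution $P_{m,n}$ satisfies $\TT(K)$ with
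\begin{equation}\label{eq:K}
K=C\,\frac{C_{\pi}^{2}}{\eta}\log^{2}\left(ed+\frac{|x_{0}-x^{\ast}|^{2}}{C_{\pi}}\right).
\end{equation}
\end{theorem}
Up to the logarithm, \eqref{eq:step} is the step size that \citet{vw} use for constant accuracy under a log-Sobolev inequality.

For the diffusion there is a converse.
Let $K_{\infty}\in(0,\infty]$ be the least $K$ such that, for every $T>0$, the law of the stationary solution of \eqref{eq:sde} satisfies $\TT(K)$ on $L^{2}([0,T];\R^{d})$.

\begin{theorem}\label{thm:diffusion}
Let $f\in\mathcal{C}^{2}(\R^{d};\R)$ be convex with bounded Hessian and $\int e^{-f}<\infty$.
Let $C_{\mathrm{LS}}\in(0,\infty]$ be the optimal log-Sobolev constant of $\pi$.
Then
\[
\tfrac{1}{2}C_{\mathrm{LS}}^{2}\le K_{\infty}\le C\,C_{\mathrm{LS}}^{2}\log^{2}(ed).
\]
\end{theorem}
The new part is the upper bound.
The lower bound follows from a known argument with transport--information inequalities \citep[cf.][]{glwy}.

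\begin{remark}
The upper bound does not involve $\beta$.
Apply it to the convolution of a log-concave measure with a Gaussian of vanishing variance, and use the weak continuity of the stationary process in its log-concave invariant measure \citep{asz}.
The bound then extends to nonsmooth targets, such as reflected Brownian motion in a convex body.
\end{remark}

\subsection{Sharpness}
\begin{theorem}\label{thm:sharp}
Let $\eta\in(0,1/10]$.
In each statement below, $f$ is a $\mathcal{C}^{2}$ potential with $\|\nabla^{2}f\|\le C$ and $x^{\ast}=0$, and $\pi$ satisfies \textnormal{LSI($C$)}.
\begin{enumerate}
\item[(a)] There is a nonconvex $f$ on $\R$ such that, for $x_{0}=0$, the Poincar\'e constant of $P_{0,n}$ is at least $e^{\eta n}$ for infinitely many $n$.
\item[(b)] There is a convex $f$ on $\R$ such that, for $x_{0}=0$, the log-Sobolev constant of $P_{0,n}$ is at least $cn$ for all $n\ge3/\eta$.
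\item[(c)] For each $d\ge2$ there is a convex $f$ on $\R^{d}$ such that, for $x_{0}=re_{1}$ with any $r\ge C$, the Poincar\'e constant of $P_{0,n}$ is at least $c\eta^{-1}\log^{2}r$ for some $n$.
\end{enumerate}
\end{theorem}
Taking $r=\sqrt{d}$ in (c) shows that \eqref{eq:K} has the right order over starting points with $|x_{0}-x^{\ast}|^{2}\le C_{\pi}d$.
We do not know whether the logarithm is needed in Theorem~\ref{thm:diffusion}.
The potential in (a) depends on $\eta$, so (a) makes no claim about the diffusion.

\subsection{Technical remarks on Theorem~\ref{thm:main}}\label{sec:remarks}
Convexity makes each step of ULA nonexpansive.
We first show that two chains with the same noise, started within $O(\sqrt{C_{\pi}d})$ of the mode, contract in mean square within time $O(C_{\pi}\log(ed))$ (Proposition~\ref{prop:contract}).
This is the only place where we need more of the step size than $\eta\le1/\beta$.

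No such statement holds globally.
In the example of Theorem~\ref{thm:sharp}(c), the means of the chains started from $re_{1}$ and $re_{1}+e_{2}$ stay at distance close to $1$ for a time of order $\log r$.
A long run visits arbitrarily remote points, so they cannot be ignored.

We therefore write a perturbation $Q$ of the joint distribution as ULA with an added drift, and split the drift in two.
The part that acts near the mode, or is large compared with the position, can be removed at a small transport cost (Proposition~\ref{prop:remove}).
The remaining part is weak and acts only at remote points.
It must then depend sharply on the past, and we bound its entropy by a small fraction of $\KL(Q\|P)$ plus a multiple of $\FI(Q\|P)$ (Proposition~\ref{prop:remote}).
Hence each $Q$ obeys either an improved transport bound or a log-Sobolev bound.
This alternative suffices for Talagrand's inequality (Lemma~\ref{lem:alt}), although the log-Sobolev inequality itself is false.

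\section{Consequences for covariance estimation}\label{sec:appl}

\subsection{Concentration of statistics of the run}
Let $\bar{X}_{n}=n^{-1}\sum_{i=1}^{n}X_{m+i}$ and
\[
\hat{\Sigma}_{n}=\frac{1}{n}\sum_{i=1}^{n}(X_{m+i}-\bar{X}_{n})(X_{m+i}-\bar{X}_{n})^{\top}.
\]
The square root of each ordered eigenvalue of $\hat{\Sigma}_{n}$ is an $n^{-1/2}$-Lipschitz function of the run.
So is the $W_{2}$ distance from the empirical measure to $\pi$.
By \eqref{eq:gauss}, these statistics are subgaussian with variance proxy $K/n$, which depends on $d$ only logarithmically.
For quadratic statistics we have the following bound.

\begin{proposition}\label{prop:quad}
In the setting of Theorem~\ref{thm:main}, let $A\in\R^{n\times n}$ be positive semi-definite and $S_{A}=\sum_{i,j}A_{ij}X_{m+i}X_{m+j}^{\top}$.
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|S_{A}-\E S_{A}\|\le C\left(\sqrt{\|\E S_{A}\|\,\Delta}+\Delta\right),\qquad\Delta=K\|A\|\,(d+\log\delta^{-1}).
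\]
\end{proposition}
With $\Pi=I_{n}-n^{-1}\one\one^{\top}$, the choice $A=\Pi/n$ gives $\hat{\Sigma}_{n}$.
The choice $A=(\eta/n)\Pi[(1-|i-j|/b)_{+}]_{ij}\Pi$, for which $\|A\|\le b\eta/n$, gives the Bartlett estimator of the long-run covariance with integer bandwidth $b$.

\subsection{Sample complexity and comparison}
\begin{proposition}\label{prop:comp}
In the setting of Theorem~\ref{thm:main}, let $x_{0}=x^{\ast}$ and $\epsilon,\delta\in(0,1)$.
If
\[
\eta\le\frac{c\epsilon^{2}}{\beta d},\qquad m\ge\frac{CC_{\pi}}{\eta}\log\frac{ed}{\epsilon},\qquad n\ge\frac{CC_{\pi}}{\eta}\,\frac{(d+\log\delta^{-1})\log^{2}(ed)}{\epsilon^{2}},
\]
then $\|\hat{\Sigma}_{n}-\Cov(\pi)\|\le\epsilon C_{\pi}$ with probability at least $1-\delta$.
\end{proposition}
Put $\kappa=\beta C_{\pi}$.
Up to logarithms, $\kappa d^{2}\epsilon^{-4}+\kappa^{2}d^{2}\epsilon^{-2}$ iterations suffice.
In this normalization the bound of \citet{nakakita} is $\kappa^{2}d^{3}\epsilon^{-4}$, and it requires strong convexity.
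We do not claim that Proposition~\ref{prop:comp} is optimal.
Sharper bias bounds exist under strong convexity \citep{pw}, and the proximal sampler needs fewer queries \citep{kz}.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}
Whenever Assumption~\ref{asmp} is in force, we translate and rescale so that $x^{\ast}=0$, $f(0)=0$ and $C_{\pi}=1$.
This replaces $(\eta,\beta,K)$ by $(\eta/C_{\pi},\beta C_{\pi},K/C_{\pi})$.
Let $\mu$ be the mean of $\pi$.
Integration by parts gives $1=\int(x_{1}-\mu_{1})\partial_{1}f\diff\pi\le\sqrt{\beta}$, so \eqref{eq:step} implies $\eta\le1/\beta\le1$.
Put
\[
\Phi(x)=x-\eta\nabla f(x),\qquad R=(d+|x_{0}|^{2})^{1/2},\qquad V(x)=(R^{2}+|x|^{2})^{1/2}.
\]
Then $0\preceq\nabla\Phi\preceq I_{d}$ and $|\nabla V|\le1$, and the Laplacian of $V$ is at most $R$.

We use two known results.
First, for bounded Lipschitz $h$, let $h_{t}(x)=\inf_{y}\{h(y)+|x-y|^{2}/(2t)\}$.
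By \citet{bg}, a measure $P$ on a separable Hilbert space satisfies $\TT(K)$ if and only if
\begin{equation}\label{eq:dual}
\log\int e^{h_{K}}\diff P\le\int h\diff P\quad\text{for all such $h$.}
\end{equation}
In particular, $\TT(K)$ passes to weak limits and to marginals.

Second, let $\mu_{k}$ be the law of $X_{k}$.
For convex $f$ and $\eta\le1/\beta$, \citet[Proposition 2]{dmm} show that
\begin{equation}\label{eq:dmm}
2\eta\,\KL(\mu_{k+1}\|\pi)\le W_{2}^{2}(\mu_{k},\pi)-W_{2}^{2}(\mu_{k+1},\pi)+2\eta^{2}\beta d.
\end{equation}
Since $\pi$ satisfies $\TT(1)$, iteration gives
\begin{equation}\label{eq:mix}
W_{2}^{2}(\mu_{k},\pi)\le(1+\eta)^{-k}W_{2}^{2}(\mu_{0},\pi)+2\eta\beta d.
\end{equation}

\begin{lemma}[Dissipativity]\label{lem:diss}
We have $\int|y|^{2}\pi(\diff y)\le Cd$ and, for all $x$,
\[
V(\Phi(x))^{2}\le(1-\eta/8)V(x)^{2}+C\eta R^{2},\qquad V(\Phi(x))\le(1-\eta/16)V(x)+C\eta R.
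\]
\end{lemma}
\begin{proof}
Given $x$, choose a unit vector $\theta$ with $\langle\theta,x-\mu\rangle=|x-\mu|$.
Herbst's argument gives $\pi(\langle\theta,\cdot-\mu\rangle\ge s)\le e^{-s^{2}/2}$ for $s\ge0$.
The set $E=\{y:\langle\theta,y-\mu\rangle\ge-2\}$ has $\pi(E)\ge1/2$.
Since $f$ is convex and nonnegative, $f((x+y)/2)\le f(x)/2+f(y)$.
Therefore
\[
2^{-d-1}e^{-f(x)/2}\le\pi\big((x+E)/2\big)\le\exp\left(-\tfrac12\big(|x-\mu|/2-1\big)_{+}^{2}\right).
\]
Taking $x=0$ gives $|\mu|\le C\sqrt{d}$, and the moment bound follows from PI(1).
For general $x$ we get $\langle\nabla f(x),x\rangle\ge f(x)\ge|x|^{2}/8-Cd$.
By cocoercivity, $|\nabla f(x)|^{2}\le\beta\langle\nabla f(x),x\rangle$, and so
\[
|\Phi(x)|^{2}\le|x|^{2}-\eta\langle\nabla f(x),x\rangle\le(1-\eta/8)|x|^{2}+C\eta d.
\]
This gives the first inequality.
The second follows from $\sqrt{1+s}\le1+s/2$ and $V\ge R$.
\end{proof}

The next lemma adapts the Hamilton--Jacobi argument of \citet{bgl}.
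The idea that a log-Sobolev bound on a restricted class of densities can imply Talagrand's inequality appears in \citet{cg} and \citet{grs}.

\begin{lemma}[An alternative implying Talagrand's inequality]\label{lem:alt}
Let $P$ be an absolutely continuous probability measure on a Euclidean space, and let $\Lambda>0$.
Suppose that every probability measure $Q=e^{F}P$ with $F$ bounded and Lipschitz satisfies at least one of
\[
W_{2}^{2}(Q,P)\le2\Lambda\,\KL(Q\|P),\qquad\KL(Q\|P)\le\tfrac{\Lambda}{2}\FI(Q\|P).
\]
Then $P$ satisfies $\TT(\Lambda)$.
\end{lemma}
\begin{proof}
Let $h$ be bounded and Lipschitz.
Then $h_{t}(x)$ is bounded and Lipschitz in $(t,x)$, and $\partial_{t}h_{t}=-|\nabla h_{t}|^{2}/2$ almost everywhere.
Let $Q_{t}\propto e^{th_{t}/\Lambda}P$ and
\[
G(t)=\frac{\Lambda}{t}\log\int e^{th_{t}/\Lambda}\diff P-\int h\diff P.
\]
The function $G$ is locally Lipschitz on $(0,\infty)$, and $G(0+)=0$.
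For almost every $t$,
\[
G'(t)=\frac{\Lambda}{t^{2}}\left(\KL(Q_{t}\|P)-\frac{\Lambda}{2}\FI(Q_{t}\|P)\right).
\]
Since $h_{t}(x)-h(y)\le|x-y|^{2}/(2t)$, we also have
\[
G(t)=\int h_{t}\diff Q_{t}-\int h\diff P-\frac{\Lambda}{t}\KL(Q_{t}\|P)\le\frac{W_{2}^{2}(Q_{t},P)-2\Lambda\KL(Q_{t}\|P)}{2t}.
\]
By the hypothesis, $G'\le0$ almost everywhere on $\{G>0\}$.
Thus $G\le0$, and $G(\Lambda)\le0$ is \eqref{eq:dual}.
\end{proof}

\subsection{Contraction near the mode}
We need a Poincar\'e inequality for vector fields that need not be gradients.
Related bounds for differential forms on convex domains are due to \citet{gs}.

\begin{lemma}\label{lem:vector}
Every $U\in H^{1}(\pi;\R^{d})$ satisfies
\[
\int|U|^{2}\diff\pi\le2\mathcal{E}(U),\qquad\mathcal{E}(U):=\int\left(\|\nabla U\|_{\HS}^{2}+\langle U,\nabla^{2}f\,U\rangle\right)\diff\pi.
\]
\end{lemma}
\begin{proof}
By density, assume that $U$ is smooth and compactly supported.
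Put $\delta U=\langle\nabla f,U\rangle-\operatorname{div}U$, so that $\int g\,\delta U\diff\pi=\int\langle\nabla g,U\rangle\diff\pi$.
Applying this identity twice gives the classical formula
\[
\int(\delta U)^{2}\diff\pi=\int\Big(\langle U,\nabla^{2}f\,U\rangle+\sum_{i,j}\partial_{i}U_{j}\,\partial_{j}U_{i}\Big)\diff\pi\le\mathcal{E}(U).
\]
For a unit vector $\theta$, PI(1) now yields $\langle\theta,\int U\diff\pi\rangle=\int\langle\theta,x-\mu\rangle\delta U\diff\pi\le\mathcal{E}(U)^{1/2}$.
By PI(1) and convexity, the sum of the variances of the coordinates of $U$ is also at most $\mathcal{E}(U)$.
\end{proof}

\begin{proposition}[Mean-square contraction]\label{prop:contract}
For every $\rho\ge\sqrt{d}$ there is an integer $N$ with $1\le N\eta\le C\log(e\rho)$ such that the random map $\Psi$ given by $N$ steps of \eqref{eq:ula} satisfies
\[
\E|\Psi(x)-\Psi(y)|^{2}\le\tfrac14|x-y|^{2}\qquad\text{for all }|x|,|y|\le\rho.
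\]
\end{proposition}
\begin{proof}
For $\mathbf{y}=(y_{0},\ldots,y_{\ell-1})$, let $J_{\ell}(\mathbf{y})=\nabla\Phi(y_{\ell-1})\cdots\nabla\Phi(y_{0})$.
Note that $\|J_{\ell}\|\le1$.

(Step 1: the stationary diffusion.)
Let $\calL$ be the generator of \eqref{eq:sde}, and let $\|\cdot\|_{\pi}$ be the $L^{2}(\pi)$ norm.
For a vector field $U$, put $\tilde{U}=e^{\eta\calL}U$ coordinatewise.
The spectral theorem gives $\|U\|_{\pi}^{2}\ge\|\tilde{U}\|_{\pi}^{2}+2\eta\int\|\nabla\tilde{U}\|_{\HS}^{2}\diff\pi$.
Since $(\nabla\Phi)^{2}\preceq I_{d}-\eta\nabla^{2}f$, Lemma~\ref{lem:vector} gives
\begin{equation}\label{eq:transfer}
\|U\|_{\pi}^{2}-\|\nabla\Phi\,\tilde{U}\|_{\pi}^{2}\ge\eta\,\mathcal{E}(\tilde{U})\ge\tfrac{\eta}{2}\|\tilde{U}\|_{\pi}^{2}\ge\tfrac{\eta}{2}\|\nabla\Phi\,\tilde{U}\|_{\pi}^{2}.
\end{equation}
Let $Y$ be stationary, $\mathbf{Y}=(Y_{0},Y_{\eta},\ldots,Y_{(\ell-1)\eta})$, and $\Gamma_{\ell}(y)=\E[J_{\ell}(\mathbf{Y})^{\top}J_{\ell}(\mathbf{Y})\mid Y_{0}=y]$.
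Then $\Gamma_{0}=I_{d}$ and $\Gamma_{\ell+1}=\nabla\Phi\,(e^{\eta\calL}\Gamma_{\ell})\,\nabla\Phi$.
The right factor $\nabla\Phi$ does not increase the Hilbert--Schmidt norm.
Applying \eqref{eq:transfer} to each column, we get $\int\|\Gamma_{\ell}\|_{\HS}^{2}\diff\pi\le d(1+\eta/2)^{-\ell}$.
Hence
\[
\E\|J_{\ell}(\mathbf{Y})\|^{2}\le\int\operatorname{tr}\Gamma_{\ell}\,\diff\pi\le d(1+\eta/2)^{-\ell/2}\le de^{-\ell\eta/6}.
\]
Fix $\ell=\lceil6\log(16d)/\eta\rceil$, so that this is at most $1/16$.

(Step 2: ULA started from $\pi$.)
Reversibility and the spectral theorem give $\E|Y_{t}-Y_{s}|^{2}\le2d|t-s|$.
By the usual Girsanov bound, the relative entropy of the law of $\mathbf{Y}$ with respect to the law of $(X_{0},\ldots,X_{\ell-1})$ with $X_{0}\sim\pi$ is at most
\[
\frac14\int_{0}^{\ell\eta}\E|\nabla f(Y_{t})-\nabla f(Y_{\eta\lfloor t/\eta\rfloor})|^{2}\diff t\le\frac12\beta^{2}d\eta\cdot\ell\eta.
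\]
If $c$ in \eqref{eq:step} is small, Pinsker's inequality shows that the two laws are within $1/16$ in total variation.

(Step 3: ULA started from $x$.)
Let $|x|\le\rho$, so that $W_{2}^{2}(\delta_{x},\pi)\le C\rho^{2}$.
Average \eqref{eq:dmm} over $k_{0}\le k<k_{0}+\lceil1/\eta\rceil$ and use \eqref{eq:mix}.
This gives an index $k\le k_{0}+\lceil1/\eta\rceil$ with
\[
\KL(\mu_{k}\|\pi)\le C\rho^{2}(1+\eta)^{-k_{0}}+2\eta\beta d.
\]
For $k_{0}=\lceil C\log(e\rho)/\eta\rceil$, the law $\mu_{k}$ is thus within $1/16$ of $\pi$ in total variation.
Put $N=k_{0}+\lceil1/\eta\rceil+\ell$.
The three steps give
\[
\E\|\nabla\Psi(x)\|^{2}\le\E\|J_{\ell}(X_{k},\ldots,X_{k+\ell-1})\|^{2}\le3/16.
\]
Integrating along the segment from $x$ to $y$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Since $P_{m,n}$ is a marginal of $P_{0,m+n}$, it suffices to treat $P=P_{0,n}$.
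Let $t_{k}=k\eta$ and $T=t_{n}$.
Given a Brownian motion $B$ with respect to a filtration $(\calF_{t})$ and a bounded progressively measurable process $u$, define $\xi^{u}_{0}=x_{0}$ and
\[
\xi^{u}_{t}=\Phi(\xi^{u}_{t_{k}})+2\int_{t_{k}}^{t}u_{s}\diff s+\sqrt{2}(B_{t}-B_{t_{k}}),\qquad t\in(t_{k},t_{k+1}].
\]
On the Wiener space with measure $\bbP$, write $\xi=\xi^{0}$ and $X_{k}=\xi_{t_{k}}$.
Then $(X_{1},\ldots,X_{n})$ has law $P$.
The law $Q^{u}$ of $(\xi^{u}_{t_{1}},\ldots,\xi^{u}_{t_{n}})$ satisfies
\begin{equation}\label{eq:girsanov}
\KL(Q^{u}\|P)\le\E\int_{0}^{T}|u_{t}|^{2}\diff t
\end{equation}
by Girsanov's theorem and data processing.

We represent changes of measure by the F\"ollmer drift \citep{follmer,lehec}.
For $t\in(t_{k},t_{k+1}]$, a \emph{function of the past at time $t$} is a function of $(x_{1},\ldots,x_{k};x)$, evaluated at $(X_{1},\ldots,X_{k};\xi_{t})$.
Its partial gradients are denoted by $\nabla_{j}$ for $1\le j\le k$ and by $\nabla_{x}$.

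Let $F$ be such a function.
Assume that it is $\mathcal{C}^{1}$, bounded with bounded gradient, and that $\E e^{F}=1$.
Put $\bbQ=e^{F}\bbP$.
For $s\le t$, define
\[
F_{s}=\log\E[e^{F}\mid\calF_{s}],\qquad v_{s}=\nabla_{x}F_{s}.
\]
Here $F_{s}$ is the function of the past at time $s$ obtained by generating the later arguments of $F$ from the current position $x$ with fresh noise.
Those arguments are $1$-Lipschitz $\mathcal{C}^{1}$ functions of $x$, and they do not involve the earlier arguments.
Differentiating under the expectation therefore gives
\begin{equation}\label{eq:grad}
|v_{s}|\le\EQ\Big[|\nabla_{x}F|+\sum_{j:\,s\le t_{j}<t}|\nabla_{j}F|\ \Big|\ \calF_{s}\Big],\qquad
\nabla_{j}F_{s}=\EQ[\nabla_{j}F\mid\calF_{s}]\quad(t_{j}<s).
\end{equation}
Between grid times, $e^{F_{s}}$ solves the backward heat equation in $x$.
In particular, if $s<t$ is not a grid time, then $v_{s}$ is bounded with bounded continuous derivatives.
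It\^o's formula gives $\diff e^{F_{s}}=\sqrt{2}e^{F_{s}}\langle v_{s},\diff B_{s}\rangle$.
Hence, under $\bbQ$, the process $\xi$ is the process $\xi^{v}$ driven by the Brownian motion $B_{s}-\sqrt{2}\int_{0}^{s}v_{r}\diff r$, and
\begin{equation}\label{eq:entropy}
\EQ F=\EQ\int_{0}^{t}|v_{s}|^{2}\diff s.
\end{equation}

The next lemma says that a function of the past cannot be concentrated on remote positions unless it has a large gradient in the recent past.
It is a path-space version of the Hardy-type inequalities that follow from Lyapunov conditions \citep{bbcg}.

\begin{lemma}[A Hardy inequality with fading memory]\label{lem:hardy}
Let $t\in(t_{k},t_{k+1})$, and let $g$ be a bounded Lipschitz function of the past at time $t$.
Then
\[
\E[g^{2}V(\xi_{t})^{2}]\le CR^{2}\E g^{2}+C\E|\nabla_{x}g|^{2}+\frac{C}{\eta}\sum_{j=1}^{k}e^{-(t-t_{j})/32}\,\E|\nabla_{j}g|^{2}.
\]
\end{lemma}
\begin{proof}
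Approximating $|g|$ by mollifications of $(g^{2}+\epsilon)^{1/2}$, we may assume that $g$ is $\mathcal{C}^{1}$ and bounded away from zero.
Normalize so that $\E g^{2}=1$, and apply the construction above to $F=\log g^{2}$.
At most $(t-s+1)/\eta$ grid times lie in $[s,t)$, so \eqref{eq:grad} gives
\begin{equation}\label{eq:vbound}
\EQ|v_{s}|^{2}\le8\E|\nabla_{x}g|^{2}+\frac{8(t-s+1)}{\eta}\sum_{j:\,s\le t_{j}<t}\E|\nabla_{j}g|^{2}.
\end{equation}
Let $y(s)=\EQ V(\xi_{s})^{2}$, so that $y(0)\le2R^{2}$.
Between grid times,
\[
y'(s)\le2d+4\EQ[|\xi_{s}||v_{s}|]\le2d+y(s)/16+64\,\EQ|v_{s}|^{2}.
\]
At grid times, Lemma~\ref{lem:diss} gives $y(t_{j}+)\le e^{-\eta/8}y(t_{j})+C\eta R^{2}$.
At least $(t-s)/\eta-1$ grid times lie in $[s,t)$, so Gr\"onwall's inequality yields
\[
y(t)\le CR^{2}+C\int_{0}^{t}e^{-(t-s)/16}\,\EQ|v_{s}|^{2}\diff s.
\]
Insert \eqref{eq:vbound} and use $\int_{0}^{t_{j}}e^{-(t-s)/16}(t-s+1)\diff s\le Ce^{-(t-t_{j})/32}$.
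\end{proof}

From now on the terminal time is $T$.
Thus $F=F(x_{1},\ldots,x_{n})$ is $\mathcal{C}^{1}$, bounded with bounded gradient, and $Q=e^{F}P$ is a probability measure.
By \eqref{eq:entropy},
\[
H:=\KL(Q\|P)=\EQ\int_{0}^{T}|v_{t}|^{2}\diff t,\qquad I:=\FI(Q\|P)=\sum_{j=1}^{n}\EQ|\nabla_{j}F|^{2}.
\]
Although $I$ involves only first derivatives of $F$, it controls the derivatives of $v$ together with $H$.

\begin{lemma}[Second-order bounds]\label{lem:second}
We have
\[
\sum_{j=1}^{n-1}\int_{t_{j}}^{T}\EQ\|\nabla_{j}v_{t}\|_{\HS}^{2}\diff t\le I,\qquad
\int_{0}^{T}\EQ\|\nabla_{x}v_{t}\|_{\HS}^{2}\diff t\le H+\frac{I}{\eta}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:grad}, $(\nabla_{j}F_{t})_{t>t_{j}}$ is a bounded $\bbQ$-martingale with terminal value $\nabla_{j}F$.
By It\^o's formula, its quadratic variation has density $2\|\nabla_{x}\nabla_{j}F_{t}\|_{\HS}^{2}=2\|\nabla_{j}v_{t}\|_{\HS}^{2}$.
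Taking expectations and summing over $j$ gives the first bound.

The gradient commutes with the heat semigroup, so $v$ is a bounded $\bbQ$-martingale on each interval $(t_{k},t_{k+1}]$.
Its quadratic variation there has density $2\|\nabla_{x}v_{t}\|_{\HS}^{2}$.
With the convention $v_{t_{n}+}=0$, it follows that
\[
2\int_{0}^{T}\EQ\|\nabla_{x}v_{t}\|_{\HS}^{2}\diff t\le\sum_{k=1}^{n}\EQ\big[|v_{t_{k}}|^{2}-|v_{t_{k}+}|^{2}\big],\qquad
\eta\sum_{k=1}^{n}\EQ|v_{t_{k}+}|^{2}\le H.
\]
For $k<n$ we have $F_{t_{k}}(x_{1},\ldots,x_{k-1};x)=F_{t_{k}+}(x_{1},\ldots,x_{k-1},x;\Phi(x))$.
Hence, for $1\le k\le n$,
\[
v_{t_{k}}=\EQ[\nabla_{k}F\mid\calF_{t_{k}}]+\nabla\Phi(X_{k})\,v_{t_{k}+}.
\]
Since $\|\nabla\Phi\|\le1$, the first sum above is at most $I+2\sqrt{IH/\eta}\le H+2I/\eta$.
\end{proof}

For a constant $a\ge1$, consider the times at which the position is remote and the drift is weak:
\[
\calS=\big\{t\in[0,T]:V(\xi_{t})\ge a\max(R,|v_{t}|)\big\},\qquad w_{t}=v_{t}\one_{\calS}(t).
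\]

\begin{proposition}[Entropy of the remote part]\label{prop:remote}
If $a$ is a sufficiently large universal constant, then
\[
\EQ\int_{0}^{T}|w_{t}|^{2}\diff t\le\frac{H}{16}+\frac{CI}{\eta}.
\]
\end{proposition}
\begin{proof}
Fix $t\in(t_{k},t_{k+1})$ and define the function of the past
\[
\phi=\min\left\{\frac1a,\ \frac{|v_{t}|}{aR+V(\xi_{t})}\right\}.
\]
If $t\in\calS$, then $\phi\ge|v_{t}|/(2V(\xi_{t}))$.
Thus $|w_{t}|^{2}\le4\phi^{2}V(\xi_{t})^{2}$ in all cases.
Moreover, almost everywhere,
\[
R\phi\le\frac{|v_{t}|}{a},\qquad\phi|v_{t}|\le\frac{|v_{t}|}{a},\qquad|\nabla_{x}\phi|\le\frac{\|\nabla_{x}v_{t}\|_{\HS}+|v_{t}|}{a},\qquad|\nabla_{j}\phi|\le\|\nabla_{j}v_{t}\|_{\HS}.
\]
Apply Lemma~\ref{lem:hardy} to $g=\phi\,e^{F_{t}/2}$.
The factor $e^{F_{t}}$ turns $\E$ into $\EQ$.
We have $\nabla_{x}F_{t}=v_{t}$, and $\EQ|\nabla_{j}F_{t}|^{2}\le\EQ|\nabla_{j}F|^{2}$ by \eqref{eq:grad}.
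With $C$ independent of $a$, we obtain
\begin{align*}
\EQ|w_{t}|^{2}&\le\frac{C}{a^{2}}\EQ\big[|v_{t}|^{2}+\|\nabla_{x}v_{t}\|_{\HS}^{2}\big]\\
&\quad+\frac{C}{\eta}\sum_{j=1}^{k}e^{-(t-t_{j})/32}\,\EQ\big[\|\nabla_{j}v_{t}\|_{\HS}^{2}+|\nabla_{j}F|^{2}\big].
\end{align*}
By Lemma~\ref{lem:second}, the integral over $t$ is at most $Ca^{-2}H+CI/\eta$.
\end{proof}

Fix this value of $a$.

\begin{proposition}[Removing the rest of the drift]\label{prop:remove}
Let $Q^{w}$ be the law under $\bbQ$ of the grid values of the process with control $w$.
Then
\[
W_{2}(Q,Q^{w})\le C\log(eR)\sqrt{H/\eta}.
\]
\end{proposition}
\begin{proof}
Work under $\bbQ$, and drive $\xi=\xi^{v}$ and $\xi'=\xi^{w}$ by the same $\bbQ$-Brownian motion.
Put
\[
r_{t}=|\xi_{t}-\xi'_{t}|,\qquad M_{t}=V(\xi_{t})+V(\xi'_{t}),\qquad D^{2}=\eta\sum_{k=0}^{n}\EQ r_{t_{k}}^{2}.
\]
Then $W_{2}^{2}(Q,Q^{w})\le D^{2}/\eta$ and $r_{t}\le M_{t}\le2V(\xi_{t})+r_{t}$.
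The process $r$ starts at $0$ and does not increase at grid times.
Between grid times it is absolutely continuous, with $r'_{t}\le2|v_{t}|\one_{\calS^{c}}(t)$.
In particular $r$ is bounded, and
\begin{equation}\label{eq:grid}
\Big(\EQ\int_{0}^{T}r_{t}^{2}\diff t\Big)^{1/2}\le D+2\eta\sqrt{H}.
\end{equation}

(Step 1: remote positions.)
Let $\rho=bR$, where $b\ge a$ is a universal constant chosen below.
The increasing function $\psi(r)=r^{2}/(\rho+r)$ satisfies
\[
\psi(r)\le\min(r,r^{2}/\rho),\qquad\psi'(r)\le2r/(\rho+r).
\]
For $t\notin\calS$ we have $M_{t}\le2\rho+r_{t}+2a|v_{t}|$, and so $\psi'(r_{t})M_{t}\le4r_{t}+4a|v_{t}|$.
Between grid times, the drift of $M$ is at most $2R+4|v_{t}|$.
The drift of $\psi(r)M$ is therefore at most
\[
2r_{t}^{2}/b+12r_{t}|v_{t}|+8a|v_{t}|^{2}.
\]
By Lemma~\ref{lem:diss}, applying $\Phi$ to both processes at time $t_{k}$ changes $\psi(r)M$ by at most
\[
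-\frac{\eta}{16}\psi(r_{t_{k}})M_{t_{k}}+\frac{C\eta}{b}r_{t_{k}}^{2}.
\]
Sum these contributions, including a final application of $\Phi$ at $t_{n}$, and take expectations.
Since $\psi(r)M$ is nonnegative and starts at $0$, \eqref{eq:grid} gives
\[
\eta\sum_{k=0}^{n}\EQ[\psi(r_{t_{k}})M_{t_{k}}]\le\frac{C}{b}D^{2}+CD\sqrt{H}+CH,
\]
with $C$ independent of $b$.
If $M\ge\rho$, then $\rho+r\le2M$ and $\psi(r)M\ge r^{2}/2$.
Taking $b$ large and using Young's inequality, we get
\begin{equation}\label{eq:far}
D_{\mathrm{far}}^{2}:=\eta\sum_{k=0}^{n}\EQ\big[r_{t_{k}}^{2}\one\{M_{t_{k}}\ge\rho\}\big]\le\frac{D^{2}}{4}+CH.
\end{equation}

(Step 2: positions near the mode.)
Take $N$ from Proposition~\ref{prop:contract} for this $\rho$, and put $\tau=N\eta\le C\log(eR)$.
Let $\Psi_{k}$ be the map given by $N$ uncontrolled steps that use the increments of the $\bbQ$-Brownian motion after $t_{k}$.
It is $1$-Lipschitz and independent of $\calF_{t_{k}}$.
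Since $\Phi$ is $1$-Lipschitz, for $k+N\le n$,
\[
r_{t_{k+N}}\le|\Psi_{k}(\xi_{t_{k}})-\Psi_{k}(\xi'_{t_{k}})|+4\int_{t_{k}}^{t_{k+N}}|v_{s}|\diff s.
\]
For $j<N$ we have $r_{t_{j}}\le2\int_{0}^{t_{j}}|v_{s}|\diff s$.
On $\{M_{t_{k}}<\rho\}$ both positions lie in the ball of radius $\rho$, so Proposition~\ref{prop:contract} applies conditionally on $\calF_{t_{k}}$.
By the Cauchy--Schwarz inequality,
\[
\eta\sum_{j=0}^{n}\EQ\Big(\int_{(t_{j}-\tau)_{+}}^{t_{j}}|v_{s}|\diff s\Big)^{2}\le\tau^{2}H.
\]
Minkowski's inequality and \eqref{eq:far} now give
\[
D\le\big(D^{2}/4+D_{\mathrm{far}}^{2}\big)^{1/2}+4\tau\sqrt{H}\le D/\sqrt{2}+C\tau\sqrt{H}.
\]
Since $D$ is finite, $D\le C\tau\sqrt{H}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_{\ast}$ be the optimal Talagrand constant of $P$.
It is finite because $P$ is a Lipschitz image of a standard Gaussian measure.
Apply the triangle inequality through $Q^{w}$, and use \eqref{eq:girsanov} and Propositions~\ref{prop:remote} and~\ref{prop:remove}.
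For a universal constant $C_{1}$,
\begin{equation}\label{eq:key}
W_{2}(Q,P)\le C_{1}\log(eR)\sqrt{H/\eta}+\sqrt{K_{\ast}H/8}+C_{1}\sqrt{K_{\ast}I/\eta}.
\end{equation}
By mollification, \eqref{eq:key} holds for all bounded Lipschitz $F$.

Suppose that $K_{\ast}>64C_{1}^{2}\log^{2}(eR)/\eta$, and put $\Lambda=K_{\ast}/2$.
If $W_{2}^{2}(Q,P)>2\Lambda H=K_{\ast}H$, then \eqref{eq:key} gives
\[
\Big(1-\frac18-\frac{1}{\sqrt{8}}\Big)\sqrt{H}\le C_{1}\sqrt{I/\eta}.
\]
It follows that $H\le4C_{1}^{2}I/\eta\le\Lambda I/2$.
By Lemma~\ref{lem:alt}, $P$ satisfies $\TT(K_{\ast}/2)$, which contradicts the optimality of $K_{\ast}$.
Hence $K_{\ast}\le64C_{1}^{2}\log^{2}(eR)/\eta$, and undoing the scaling gives \eqref{eq:K}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diffusion}}
\begin{proof}
For the upper bound, assume $C_{\mathrm{LS}}<\infty$ and fix $T$.
Run ULA from $x^{\ast}$ with $\eta=T/n$.
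By \eqref{eq:mix}, we can choose $m=m(n)$ so that $W_{2}(\mu_{m},\pi)\to0$ as $n\to\infty$.
Map $(X_{m+1},\ldots,X_{m+n})$ to the corresponding step function in $L^{2}([0,T];\R^{d})$.
This multiplies distances by $\sqrt{\eta}$, so for large $n$ the image law satisfies $\TT(CC_{\mathrm{LS}}^{2}\log^{2}(ed))$.
These laws converge weakly to that of the stationary diffusion, by convergence of the Euler scheme with Lipschitz drift.
The inequality passes to the limit.

For the lower bound, assume $K_{\infty}<\infty$, and let $\nu\propto e^{g}\pi$ with $g$ smooth and compactly supported.
Compare the stationary Langevin diffusions of $\nu$ and $\pi$ on $[0,T]$.
Their relative entropy is $\KL(\nu\|\pi)+T\,\FI(\nu\|\pi)/4$ by Girsanov's theorem.
Their squared Wasserstein distance is at least $TW_{2}^{2}(\nu,\pi)$.
Letting $T\to\infty$ gives $W_{2}^{2}(\nu,\pi)\le K_{\infty}\FI(\nu\|\pi)/2$.

For log-concave $\pi$, the HWI inequality of \citet{ov} states that $\KL(\nu\|\pi)\le W_{2}(\nu,\pi)\FI(\nu\|\pi)^{1/2}$.
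Thus $\KL(\nu\|\pi)\le\sqrt{K_{\infty}/2}\,\FI(\nu\|\pi)$.
By approximation, $\pi$ satisfies LSI($\sqrt{2K_{\infty}}$).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We detect a large constant by finding a ball of small mass on which the log-density is nearly maximal at the centre.

\begin{lemma}[A local obstruction]\label{lem:obs}
Let $P\propto e^{-S}$ on $\R^{n}$ with $S\in\mathcal{C}^{1}$.
Suppose that $\langle\nabla S(z+y),y\rangle\ge-G|y|$ for all $|y|\le s$, where $G\ge0$.
Let $p$ be the mass of the ball of radius $s$ about $z$, and put $h=s/(2\lceil n+Gs\rceil)$.
Then the Poincar\'e constant of $P$ is at least $(1-p)h^{2}$, and its log-Sobolev constant is at least $h^{2}\log(1/p)/2$.
\end{lemma}
\begin{proof}
Let $p(r)$ be the mass of the ball of radius $r$ about $z$.
The hypothesis gives $S(z+y/2)\le S(z+y)+Gs/2$ for $|y|\le s$, and hence $p(s)\le2^{n+Gs}p(s/2)$.
So there is $r\in[s/2,s-h]$ with $p(r+h)\le2p(r)$.
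Let $g$ equal $1$ on the ball of radius $r$, vanish outside the ball of radius $r+h$, and be radially affine in between.
Then $\int|\nabla g|^{2}\diff P\le h^{-2}\int g^{2}\diff P$.
The support of $g$ has mass at most $p$.
The Cauchy--Schwarz and Jensen inequalities therefore give $\Var_{P}(g)\ge(1-p)\int g^{2}\diff P$ and $\Ent_{P}(g^{2})\ge\log(1/p)\int g^{2}\diff P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In (a) and (b), $f$ will be even with $f(0)=0$ and
\begin{equation}\label{eq:growth}
x/2\le f'(x)\le2x\qquad(x\ge0).
\end{equation}
For $x\ge0$ this implies
\[
\int_{x}^{\infty}e^{-f}\le\frac{Ce^{-f(x)}}{1+x},\qquad\int_{0}^{x}e^{f}\le\frac{Ce^{f(x)}}{1+x},\qquad\log\frac{1}{\pi([x,\infty))}\le C(1+x)^{2}.
\]
By the one-dimensional criterion of \citet{bg}, the log-Sobolev constant of $\pi$ is at most $C$ times the supremum of the product of these three quantities.
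So $\pi$ satisfies LSI($C$).

With $x_{0}=0$, the density of $P_{0,n}$ is $(4\pi\eta)^{-n/2}e^{-S}$, where
\begin{equation}\label{eq:action}
S=\frac{1}{4\eta}\sum_{k=1}^{n}u_{k}^{2},\qquad u_{k}=x_{k}-\Phi(x_{k-1}),\qquad\partial_{k}S=\frac{u_{k}-\Phi'(x_{k})u_{k+1}}{2\eta},
\end{equation}
with the convention $u_{n+1}=0$.

(a) Let $q=1-\eta$ and $\lambda=(q^{-3}-1)/\eta\in[3,4]$.
The ratios of consecutive terms of $(q^{k}-q^{3k})_{k\ge1}$ tend to $q<1$.
Hence, for small $\delta=\delta(\eta)>0$, the intervals $[(1-2\delta)y,(1+2\delta)y]$ are pairwise disjoint as $y$ ranges over the distinct values of this sequence.
For a given $n$, put
\[
z_{k}=q^{-2n}(q^{k}-q^{3k}),\qquad0\le k\le n.
\]
Then $z_{0}=0$ and $z_{1},\ldots,z_{n}\in[(1-q^{2})q^{-n},q^{-2n}]$.
Choose an infinite set of values of $n$ so sparse that the intervals $[(1-2\delta)z_{k},(1+2\delta)z_{k}]$, $k\ge1$, belonging to different $n$ are disjoint.
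Let $\mathcal{Z}$ be the set of all the resulting points $z_{k}$, $k\ge1$.

Take a smooth function $\chi$ supported in $(-2,2)$, with $\chi(y)=-(1+\lambda)y^{2}/2$ on $[-1,1]$ and $|\chi'|,|\chi''|\le C$.
Define
\[
f(x)=\frac{x^{2}}{2}+\sum_{z\in\mathcal{Z}}(\delta z)^{2}\,\chi\Big(\frac{|x|-z}{\delta z}\Big).
\]
Then $|f''|\le C$, and \eqref{eq:growth} holds if $\delta$ is small enough.
For $z\in\mathcal{Z}$ and $|x-z|\le\delta z$ we have $\Phi(x)=qz+q^{-3}(x-z)$.

Fix one of the chosen $n$, and let $s=\delta(1-q^{2})q^{-n}$.
On the ball of radius $s$ about $\mathbf{z}=(z_{1},\ldots,z_{n})$, every $u_{k}$ is affine, so $S$ is convex there.
At $\mathbf{z}$,
\[
u_{k}=z_{k}-qz_{k-1}=(q^{-2}-1)q^{3k-2n}.
\]
By \eqref{eq:action}, $\partial_{k}S(\mathbf{z})=0$ for $k<n$, and $|\partial_{n}S(\mathbf{z})|\le2q^{n}$.
Thus Lemma~\ref{lem:obs} applies with $G=2q^{n}$, and $Gs\le2$.
The ball lies in $\{x_{1}>0\}$, so $p\le1/2$.
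The Poincar\'e constant is therefore at least $s^{2}/(8(n+2)^{2})$.
This exceeds $e^{\eta n}$ for large $n$, because $q^{-2n}\ge e^{2\eta n}$.

(b) Choose an even $f$ satisfying \eqref{eq:growth} and $0\le f''\le C$, with $f'=r$ on $[0.9r,1.1r]$ for every $r\in\{4^{j}:j\ge1\}$.
Fix $n$ with $T=n\eta\ge3$.
Choose $\varphi\in\mathcal{C}^{2}([0,T])$ with $|\varphi|,|\varphi'|,|\varphi''|\le C$ and
\[
\varphi(0)=0,\qquad\varphi=1\text{ on }[1,T-1],\qquad\varphi(T)=1,\qquad\varphi'(T)=-1.
\]
Let $z_{k}=r\varphi(k\eta)$ with $r=4^{j}$ large.
On the unit ball about $\mathbf{z}$ we have, with universal implied constants,
\[
u_{k}=O(\eta r+1),\qquad u_{k}-u_{k+1}=O(\eta^{2}r+1)\qquad(1\le k\le n).
\]
For $k=n$ the second bound uses $\varphi'(T)=-1$ and $f'(r)=r$.
Hence $\partial_{k}S=O(\eta r+1/\eta)$ for all $k$.

If $1+\eta\le k\eta\le T-1-\eta$, then $u_{k}$ and $u_{k+1}$ both equal $\eta r+O(1)$ and $\Phi'(x_{k})=1$, so $\partial_{k}S=O(1/\eta)$.
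There are at least $cn$ such indices and only $O(1/\eta)$ others.
For $r$ large in terms of $n$ and $\eta$, we therefore have $|\nabla S|\le C\sqrt{\eta}\,r$ and $S\ge cn\eta r^{2}$ on the ball.
Lemma~\ref{lem:obs} applies with $s=1$, $h\ge c/(\sqrt{\eta}\,r)$ and $\log(1/p)\ge cn\eta r^{2}$.
The log-Sobolev constant is thus at least $cn$.

(c) Let $\chi\in\mathcal{C}^{2}(\R)$ vanish on $(-\infty,0]$, with $0\le\chi''\le1$ and $\chi''=1$ on $[1,\infty)$.
Put
\[
f(x)=\frac{x_{1}^{2}}{2}+\chi(x_{2}-x_{1})+\chi(-x_{2}-x_{1})+\frac12\sum_{i\ge3}x_{i}^{2}.
\]
The law of $(x_{1},x_{2})$ is a fixed log-concave measure under which $e^{c(x_{1}^{2}+x_{2}^{2})}$ is integrable.
Such a measure satisfies a log-Sobolev inequality \citep{wang}, so $\pi$ satisfies LSI($C$) by tensorization.

Let $n=\lfloor(\log r)/(4\eta)\rfloor$.
Until the chain leaves the cone $\{|x_{2}|\le x_{1}\}$, its second coordinate is the random walk $\sqrt{2\eta}\sum_{i\le k}Z_{i,2}$.
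During that time its first coordinate is $(1-\eta)^{k}r\ge\sqrt{r}$ plus a noise term.
By summation by parts, this term is at most $2\max_{j\le n}|\sqrt{2\eta}\sum_{i\le j}Z_{i,1}|$ in absolute value.
Doob's inequality shows that the chain stays in the cone for $n$ steps with probability at least $1-C(\log r)/r$.

On that event, the $1$-Lipschitz statistic $n^{-1/2}\sum_{k\le n}X_{k,2}$ coincides with a centred Gaussian variable of variance at least $2\eta n^{2}/3$.
For $r\ge C$, the variance of the statistic is therefore at least $c\eta n^{2}\ge c\eta^{-1}\log^{2}r$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:quad} and~\ref{prop:comp}}
The net argument and the bias--variance decomposition follow \citet{nakakita}.

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
For a unit vector $\theta$, the statistic $\zeta=(\theta^{\top}S_{A}\theta)^{1/2}$ is $\|A\|^{1/2}$-Lipschitz.
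By \eqref{eq:gauss} and the Poincar\'e inequality, with probability at least $1-2e^{-t}$,
\[
|\zeta-(\E\zeta^{2})^{1/2}|\le s:=(K\|A\|)^{1/2}(1+\sqrt{2t}).
\]
On this event, $|\zeta^{2}-\E\zeta^{2}|\le2\|\E S_{A}\|^{1/2}s+s^{2}$.
Take $t=d\log9+\log(2/\delta)$ and a union bound over a $1/4$-net of the sphere with at most $9^{d}$ points.
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Normalize so that $C_{\pi}=1$, and let $\bar{\mu}=n^{-1}\sum_{i=1}^{n}\mu_{m+i}$.
By \eqref{eq:mix} and the convexity of $W_{2}^{2}$ under mixtures, $W_{2}(\bar{\mu},\pi)\le\epsilon/9$.
The standard deviations of a unit linear functional under $\bar{\mu}$ and $\pi$ differ by at most $W_{2}(\bar{\mu},\pi)$, and the latter is at most $1$.
Hence $\|\Cov(\bar{\mu})-\Cov(\pi)\|\le\epsilon/3$.

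Next, $\E\hat{\Sigma}_{n}=\Cov(\bar{\mu})-\Cov(\bar{X}_{n})$, and $\|\Cov(\bar{X}_{n})\|\le K/n\le\epsilon/3$ by the Poincar\'e inequality for $P_{m,n}$.
In particular, $\|\E\hat{\Sigma}_{n}\|\le2$.
Proposition~\ref{prop:quad} with $A=\Pi/n$ gives $\|\hat{\Sigma}_{n}-\E\hat{\Sigma}_{n}\|\le\epsilon/3$ with probability at least $1-\delta$.
\end{proof}

\end{document}
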